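\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hm}{\mathcal H_m}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\var}{\mathrm{var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the deviation inequality for U-processes of growing order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minsker and Yao recently gave a Bousquet-type inequality for U-processes of
order $m$, built from $N$ observations and indexed by a Euclidean class with
exponent $V$. We give a short proof that makes no use of Hoeffding's
decomposition. The whole error of the H\'ajek projection is written as the
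conditional expectation of a Taylor remainder on the discrete cube, and is then
bounded by one application of Bonami's inequality and a geometric series.

One term of the original statement has to be corrected. We show by an example
that the inequality is false with its term $V\log^{3/2}(m)/N$, and we prove it
with $Vm/N$, which has the best possible order. The sharp leading constants are
retained, and the restriction on the confidence level is removed.
\end{abstract}

\section{Introduction}
\label{section:intro}

Concentration inequalities for a nonlinear statistic are often obtained by
comparing it with a sum of independent random variables. For U-statistics this
idea goes back to \citet{hoeffding1948}. The comparison becomes delicate when
the order of the statistic grows with the sample size, as it does for random
forests and for variants of the median of means estimator, because every
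constant that depends on the order must then be accounted for.

Let $X_1,\ldots,X_N$ be independent observations with a common law $P$ on a
measurable space $S$. For $1\le m\le N$, write $\mathcal I^N_m$ for the family
of $m$-element subsets of $[N]=\{1,\ldots,N\}$. A bounded, measurable,
permutation-symmetric kernel $h:S^m\to\mathbb R$ gives rise to the U-statistic
\[
U_{N,m}(h)=\binom Nm^{-1}\sum_{J\in\mathcal I^N_m}h(X_i,\ i\in J),
\]
whose mean is $\E h:=\E h(X_1,\ldots,X_m)$. As $h$ runs over a class $\Hm$,
these variables form a U-process. The question is whether
$\sup_{h\in\Hm}|U_{N,m}(h)-\E h|$ concentrates as well as the supremum of the
linear part of the process.

\citet{arcones1995} proved Bernstein-type bounds with the right variance, with
constants that deteriorate quickly in $m$. Later results allow $m$ to grow; see
\citet{heilig2001}, \citet{maurer2019}, \citet{song2019} and
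\citet{minsker2023}. Two papers are closest to this one.
\citet{ritzwoller2026} treat $d$ sub-exponential kernels and bound the
linearization error by a multiple of $m\log^2(dN)/N$. They also show that this
is optimal up to the power of the logarithm. \citet{minskeryao2026} treat
Euclidean classes of bounded kernels, and their main result (Theorem~2 there)
has the sharp constants of the inequality of \citet{bousquet2002}.

Both papers expand the linearization error into $m-1$ completely degenerate
U-statistics and estimate these one at a time. After the symmetrization of
\citet{sherman1994} and Bonami's inequality, each term leaves a random sum of
squares that needs a further argument. Ritzwoller and Syrgkanis handle it by a
new decoupling inequality and a moment inequality for nonnegative U-statistics.
Minsker and Yao use a Rosenthal-type inequality for suprema, the contraction
principle, and moment bounds for random generic chaining functionals. The proof
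given here needs neither the expansion nor any of these further arguments.

\subsection{Preview of the main results}

Put $h^{(1)}(x)=\E h(x,X_2,\ldots,X_m)-\E h$. The H\'ajek projection and the
remainder are
\[
L(h)=\frac mN\sum_{i=1}^N h^{(1)}(X_i),\qquad
R(h)=U_{N,m}(h)-\E h-L(h).
\]
For a Euclidean class with exponent $V\le N/(4m^2)$, Theorem~\ref{thm:moment}
bounds the $L_p$ norm of $\sup_h|R(h)|$ by $C(V+p)m/N$. Adding Bousquet's
inequality for $L$, as Minsker and Yao do, gives the deviation inequality,
Theorem~\ref{thm:deviation}. Its last term is larger than the one they state.
Theorem~\ref{thm:lower} shows that this cannot be avoided.

The idea is to compare the sample with an independent copy. Choosing one of the
two available points at each index turns the U-statistic into a function on
$\{-1,1\}^N$, and we use two facts about this function.
\begin{enumerate}
\item[(a)] Expand it to first order around the independent copy. The error has
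conditional mean $R(h)$, and it has no Fourier coefficients of degree $0$ or $1$.
\item[(b)] The function is an average of functions of $m$ randomly chosen
coordinates. Hence its Fourier weight in degree $j$ is damped by $(m/N)^j$.
\end{enumerate}
Fact (b) holds for \emph{every} realization of the two samples, so no random sum
of squares is left to control.

The ingredients have well-known sources. Swapping with an independent copy is
the classical symmetrization device. Symmetrization is combined with Bonami's
inequality in \citet{arconesgine1993} and \citet{sherman1994}, and on general
product spaces in \citet[Chapter~10]{odonnell2014}. \citet{lachiezerey2017}
express Hoeffding's projections as conditional expectations of resampling
differences. Fact (b) is a conditional analogue of the usual variance bound for
these projections \citep[see][]{minsker2023}. What we add is the combination of
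(a) and (b), which treats all orders at once.

Section~\ref{section:main} states the upper bounds and
section~\ref{section:lower} the lower bound. Appendix~\ref{section:background}
recalls the two inequalities that we take from the literature, and
appendix~\ref{section:proofs} contains the proofs.

\subsection{Notation}

The letters $c,C$ stand for positive absolute constants whose values may change
between occurrences. We write $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and
$\|Y\|_p=(\E|Y|^p)^{1/p}$. To avoid questions of measurability, classes of
kernels are taken to be countable; as usual, this covers separable processes.
We set
\[
Z=\sup_{h\in\Hm}|L(h)|,\qquad
\sigma^2=\sup_{h\in\Hm}\var\big(h^{(1)}(X_1)\big).
\]

\section{Moment and deviation inequalities}
\label{section:main}

Let $\Hm$ be a class of symmetric kernels with values in $[-1,1]$, and let
$\mathcal N(\Hm,L_2(Q),\delta)$ be the least size of a $\delta$-net of $\Hm$ in
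$L_2(Q)$. We call $\Hm$ \emph{Euclidean with exponent} $V\ge1$
\citep[cf.][]{nolan1987} if, for all probability measures $Q$ on $S^m$,
\begin{equation}
\label{eq:euclidean}
\mathcal N(\Hm,L_2(Q),\delta)\le(2/\delta)^V,\qquad 0<\delta\le1.
\end{equation}
The number $2$ is only a normalization. A bound $K_1(K_2/\delta)^V$ with
$K_1\ge1$ and $K_2\ge2$ implies \eqref{eq:euclidean} with exponent
$V\log_2(K_1K_2)$. The results therefore hold for such classes with constants
depending on $K_1,K_2$, a dependence that is implicit in
\citet{minskeryao2026}.

\begin{theorem}
\label{thm:moment}
Let $\Hm$ be Euclidean with exponent $V$, and suppose that $Vm^2/N\le1/4$. Then
for $1\le p\le N/(4m)$,
\[
\Big\|\sup_{h\in\Hm}|R(h)|\Big\|_p\le C\,\frac{(V+p)m}{N}.
\]
\end{theorem}

\begin{theorem}
\label{thm:deviation}
Let $\Hm$ be Euclidean with exponent $V$, and suppose that $Vm^2/N\le1/4$. Then
for every $t>0$ and $0<\eps\le1$, with probability at least $1-2e^{-t}$,
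\begin{equation}
\label{eq:main}
\sup_{h\in\Hm}|U_{N,m}(h)-\E h|
\le(1+\eps)\E Z+\sqrt{2tm\sigma^2}\sqrt{\frac mN}
+\frac C\eps\,\frac{tm}N+\frac{CVm}{N}.
\end{equation}
\end{theorem}

\begin{remark}
There is no upper limit on $t$, and the kernels may be degenerate. If $V$ and
$\eps$ are fixed and $m\sigma^2$ stays bounded below, the sub-Gaussian term
dominates the last two terms for $1\le t=o(N/m)$. The range covered by
\citet{minskeryao2026} is $t\le cN/m^2$.
\end{remark}

\begin{remark}
\label{remark:single}
For a single kernel no condition on $m^2/N$ is needed. Lemmas~\ref{lemma:taylor}
and~\ref{lemma:increment} below give directly
\[
\|R(h)\|_q\le\frac{4qm}{N}\,\|h\|_\infty,\qquad 2\le q\le \frac N{4m}.
\]
\end{remark}

\section{Sharpness of the complexity term}
\label{section:lower}

Theorem~2 of \citet{minskeryao2026} assumes that $(V\vee t)m^2/N\le c$. It
asserts \eqref{eq:main} with the last two terms replaced by
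\begin{equation}
\label{eq:printed}
C\bigg(\frac1\eps+\sqrt{\frac{Vm^2\log m}{N}}\bigg)\frac{tm}{N}
+\frac{CV}{N}\log^{3/2}(m).
\end{equation}
Thus Theorem~\ref{thm:deviation} is at least as strong in every respect except
one: the last term has $m$ in place of $\log^{3/2}(m)$. The following example
shows that the factor $m$ is necessary.

\begin{theorem}
\label{thm:lower}
Fix an even $m\ge2$ and $0<\alpha\le m^{-2}$, and let
$V=\lfloor\alpha N\rfloor$. For each large $N$ there are a law $P$ and a class
$\Hm$ of $2^V$ symmetric kernels, each with $\|h\|_\infty=1$ and
$\frac18\le m\,\var(h^{(1)}(X_1))\le\frac14$, such that $\E Z\le\sqrt{m/N}$ and
\[
\Prob\Big(\sup_{h\in\Hm}|U_{N,m}(h)-\E h|\ge\frac{Vm}{100N}\Big)\to1
\quad\text{as }N\to\infty.
\]
\end{theorem}

A class of $2^V$ kernels satisfies \eqref{eq:euclidean}. Given any constants
$c,C$, take $\alpha=(c\wedge1)/m^2$, $t=2$ and $\eps=1$, so that
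$(V\vee t)m^2/N\le c$ for large $N$. As $N\to\infty$, the upper bound containing
\eqref{eq:printed} tends to $C\alpha\log^{3/2}(m)$, while the lower bound tends
to $\alpha m/100$. For large $m$ the upper bound therefore fails with
probability tending to one. So \emph{the statement with \eqref{eq:printed} is
false}, and it remains false if $\log^{3/2}(m)$ is replaced by any function that
is $o(m)$.

The discrepancy comes from a normalization. In the proof of Theorem~1 of
\citet{minskeryao2026}, the Rademacher chaos of order $j$ carries the factor
$\binom mj^{1/2}$, but the distance $d^{(1)}_{N,j}$ used to chain it does not.
For $j=2$ the omitted factor is of order $m$.

\begin{remark}
In many cases the correction makes no difference. Theorem~\ref{thm:deviation}
gives the bound with \eqref{eq:printed} itself if $m\ge2$ is bounded, if
$V=O(t/\eps)$, or if $CVm/N\le\frac\eps2\E Z$; in the last case, apply it with
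$\eps/2$. In the application of Minsker and Yao to half-space depth in
$\mathbb R^d$, the exponent $V$ is of order $d$ and the leading term is of order
$\sqrt{dm/N}$. The corrected term is then still negligible as $m\to\infty$,
because $dm/N\le c/m$.
\end{remark}

\section{Conclusion and discussion}

The deviation inequality for U-processes of growing order, with its complexity
term corrected to the optimal order, follows from one identity on the discrete
cube and the inequalities of Bonami and Bousquet. The condition $Vm^2\le N/4$
serves only to control the fine scales of the chain, and it is absent from
Remark~\ref{remark:single}. We have not tried to relax it here, nor to treat
unbounded kernels.

\appendix

\section{Technical background}
\label{section:background}

Let $\xi$ be uniform on $\{-1,1\}^N$, and write $\|\cdot\|_{L_q(\xi)}$ for the
corresponding norms. The Walsh functions $w_A(\xi)=\prod_{i\in A}\xi_i$,
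$A\subseteq[N]$, form an orthonormal basis. Hence every
$G:\{-1,1\}^N\to\mathbb R$ has an expansion $G=\sum_A\wh G(A)w_A$, with
$\sum_A\wh G(A)^2=\|G\|_{L_2(\xi)}^2$.

\begin{lemma}[{\citealp{bonami1970}; see \citealp[Chapter~9]{odonnell2014}}]
\label{lemma:bonami}
For every $G:\{-1,1\}^N\to\mathbb R$ and every real $q\ge2$,
\[
\|G\|_{L_q(\xi)}^2\le\sum_{A\subseteq[N]}(q-1)^{|A|}\,\wh G(A)^2.
\]
\end{lemma}

\begin{lemma}[{\citealp{bousquet2002}; see \citealp[Theorem~12.5]{boucheron2013}}]
\label{lemma:bousquet}
Let $\mathcal F$ be a countable class of measurable functions $f:S\to[-b,b]$
with $\E f(X_1)=0$. Put $W=\sup_{f\in\mathcal F}|\sum_{i=1}^Nf(X_i)|$ and
$v=N\sup_{f\in\mathcal F}\E f^2(X_1)+2b\,\E W$. Then for all $t>0$,
\[
\Prob\big(W>\E W+\sqrt{2tv}+bt/3\big)\le e^{-t}.
\]
\end{lemma}

\section{Proofs of the main results}
\label{section:proofs}

\subsection{Proof of Theorem \ref{thm:moment}}

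Let $Y_{i,s}$, $i\in[N]$, $s\in\{-1,1\}$, be $2N$ independent points with law
$P$, independent of $\xi$. For a kernel $h$, define functions on the cube by
\[
f_{h,J}(\xi)=h(Y_{i,\xi_i},\ i\in J),\qquad F_h=\E_Jf_{h,J},
\]
where $\E_J$ is the average over $J\in\mathcal I^N_m$. Thus $F_h(\xi)$ is the
U-statistic of the sample selected by $\xi$. Let $\xi^{i}$ be $\xi$ with its
$i$-th sign reversed. For a function $F$ on the cube, put
\[
TF(\xi)=F(\xi)-F(-\xi)-\sum_{i=1}^N\big[F(-\xi^{i})-F(-\xi)\big].
\]
This is the error at $\xi$ of the first-order expansion of $F$ around $-\xi$.
Note that $TF_h$ is linear in $h$.

\begin{lemma}
\label{lemma:taylor}
For $p\ge1$,
$\big\|\sup_{h\in\Hm}|R(h)|\big\|_p\le\big\|\sup_{h\in\Hm}|TF_h(\xi)|\big\|_p$.
\end{lemma}

\begin{proof}
The $2N$ points $X_i=Y_{i,\xi_i}$ and $X_i'=Y_{i,-\xi_i}$ are independent with
law $P$, so we may take $X=(X_1,\ldots,X_N)$ as our sample. Then
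$F_h(\xi)=U_{N,m}(h)$. Next, $F_h(-\xi)$ is the U-statistic of $X'$, so its
conditional mean given $X$ is $\E h$. Finally, $F_h(-\xi^i)$ is the U-statistic
of $X'$ with $X_i'$ replaced by $X_i$. A fraction $m/N$ of the sets $J$ contain
$i$, so its conditional mean is $\E h+\frac mNh^{(1)}(X_i)$. Therefore
\[
\E\big[TF_h(\xi)\mid X\big]=R(h),
\]
and the claim follows from Jensen's inequality.
\end{proof}

From now on, fix the points $Y_{i,s}$. Let $Q$ be the law on $S^m$ of
$(Y_{i,\xi_i},\ i\in J)$, listed in increasing order of $i$, when $\xi$ and $J$
are independent and uniform. By Parseval's identity,
\begin{equation}
\label{eq:parseval}
\|h\|^2_{L_2(Q)}=\E_J\|f_{h,J}\|^2_{L_2(\xi)}=\E_J\sum_A\wh f_{h,J}(A)^2.
\end{equation}

\begin{lemma}
\label{lemma:increment}
Let $q\ge2$ and $\theta=4qm/N$. For every kernel $h$,
\[
\|TF_h\|_{L_q(\xi)}\le\theta\,(1\vee\theta)^{m/2}\,\|h\|_{L_2(Q)}.
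\]
\end{lemma}

\begin{proof}
Let $|A|=j$. Then $w_A(-\xi)=(-1)^jw_A(\xi)$. The difference
$w_A(-\xi^i)-w_A(-\xi)$ equals $-2(-1)^jw_A(\xi)$ if $i\in A$, and is zero
otherwise. Hence
\[
Tw_A=\lambda_jw_A,\qquad\lambda_j=1+(-1)^j(2j-1).
\]
In particular, $\lambda_0=\lambda_1=0$ and $|\lambda_j|\le2j\le2^j$.

The function $f_{h,J}$ depends only on the coordinates in $J$, so
$\wh f_{h,J}(A)=0$ unless $A\subseteq J$. The fraction of sets $J$ containing
$A$ is $\binom mj/\binom Nj\le(m/N)^j$, and it is zero for $j>m$. By the
Cauchy--Schwarz inequality,
\[
\wh F_h(A)^2=\Big(\E_J\,I\{A\subseteq J\}\,\wh f_{h,J}(A)\Big)^2
\le\Big(\frac mN\Big)^{j}\,\E_J\wh f_{h,J}(A)^2.
\]
Lemma~\ref{lemma:bonami} and \eqref{eq:parseval} now give
\begin{align*}
\|TF_h\|_{L_q(\xi)}^2
&\le\sum_{2\le|A|\le m}(4q)^{|A|}\,\wh F_h(A)^2\\
&\le\E_J\sum_{2\le|A|\le m}\theta^{|A|}\,\wh f_{h,J}(A)^2
\le\theta^2(1\vee\theta)^m\|h\|^2_{L_2(Q)}.\qedhere
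\end{align*}
\end{proof}

What remains is standard dyadic chaining. For $k\ge1$, choose a $2^{-k}$-net of
$\Hm$ in $L_2(Q)$ with at most $2^{(k+1)V}$ elements, and let $\pi_kh$ be an
element of this net nearest to $h$. Put $\pi_0h=0$. The set of increments
\[
\mathcal G_k=\{\pi_kh-\pi_{k-1}h:\ h\in\Hm\}
\]
has at most $2^{(2k+1)V}\le8^{kV}$ elements, each of $L_2(Q)$ norm at most
$3\cdot2^{-k}$. The function $TF_h$ depends linearly on the values of $h$ at the
finitely many atoms of $Q$, and $\pi_kh\to h$ at each atom. Hence, for every
$\xi$,
\[
\sup_{h\in\Hm}|TF_h(\xi)|\le\sum_{k\ge1}\max_{g\in\mathcal G_k}|TF_g(\xi)|.
\]
Let $q_k=p+kV\ge2$ and $\theta_k=4q_km/N$. The assumptions $4pm\le N$ and
$4Vm^2\le N$ give $\theta_k\le1+k/m$, so $(1\vee\theta_k)^{m/2}\le e^{k/2}$.
Since $q_k\ge p$ and $|\mathcal G_k|^{1/q_k}\le8$, Lemma~\ref{lemma:increment}
yields
\[
\Big\|\max_{g\in\mathcal G_k}|TF_g|\Big\|_{L_p(\xi)}
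\le\Big(\sum_{g\in\mathcal G_k}\|TF_g\|^{q_k}_{L_{q_k}(\xi)}\Big)^{1/q_k}
\le8\cdot\theta_ke^{k/2}\cdot3\cdot2^{-k}.
\]
Summing over $k$ and using $\sqrt e<2$, we get
\[
\Big\|\sup_{h\in\Hm}|TF_h|\Big\|_{L_p(\xi)}
\le\frac{96\,m}N\sum_{k\ge1}(p+kV)\Big(\frac{\sqrt e}2\Big)^k
\le C\,\frac{(V+p)m}N.
\]
This bound does not depend on the points $Y_{i,s}$. Integrating its $p$-th power
over them and applying Lemma~\ref{lemma:taylor} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:deviation}}

If $t>N/(4m)$, the left-hand side of \eqref{eq:main} is at most $2<8tm/N$, and
there is nothing to prove. Otherwise $p=t\vee1\le N/(4m)$, because
$4m\le4Vm^2\le N$. By Markov's inequality and Theorem~\ref{thm:moment}, with
probability at least $1-e^{-p}\ge1-e^{-t}$,
\[
\sup_{h\in\Hm}|R(h)|\le e\,\Big\|\sup_{h\in\Hm}|R(h)|\Big\|_p
\le C\,\frac{(V+t)m}N.
\]
Next, apply Lemma~\ref{lemma:bousquet} to the functions $\frac mNh^{(1)}$, with
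$b=2m/N$ and $v=m^2\sigma^2/N+2b\,\E Z$. Since
$2\sqrt{tb\,\E Z}\le\eps\,\E Z+tb/\eps$, with probability at least $1-e^{-t}$,
\[
Z\le(1+\eps)\E Z+\sqrt{2tm\sigma^2}\sqrt{\frac mN}
+\Big(\frac13+\frac1\eps\Big)\frac{2tm}N.
\]
As $U_{N,m}(h)-\E h=L(h)+R(h)$, the sum of the two bounds gives \eqref{eq:main}.
\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $P$ be the uniform law on sign vectors $x=(x(0),x(1),\ldots,x(2^V))$, and
let $\omega=m^{-1/2}$. For $1\le k\le2^V$, define kernels of $x_1,\ldots,x_m$ by
\[
g_k=\cos\Big(\omega\sum_{i=1}^mx_i(k)\Big),\qquad
g_0=\operatorname{sign}\Big(\sum_{i=1}^mx_i(0)\Big),\qquad
h_k=\frac{g_0+g_k}2,
\]
where $\operatorname{sign}(0)=0$. Take $\Hm=\{h_k:1\le k\le2^V\}$. Since $m$ is
even, $\|h_k\|_\infty=1$.

The cosine is even, so $g_k^{(1)}=0$ for $k\ge1$. The kernel $g_0$ is included
only to make $h_k$ non-degenerate. We have $g_0^{(1)}(x)=a\,x(0)$, where
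$a=2^{-m}\binom m{m/2}$ lies between $(2m)^{-1/2}$ and $m^{-1/2}$. Thus all
kernels $h_k$ have the same projection $h_k^{(1)}(x)=a\,x(0)/2$. This gives the
bounds on the variance, and also $\E Z\le\|L(h_1)\|_2\le\sqrt{m/N}$.

If $\eta_1,\ldots,\eta_m$ are independent signs with mean $s$, then
\[
\psi(s):=\E\cos\big(\omega(\eta_1+\dots+\eta_m)\big)
=\cos^m(\omega)\,\operatorname{Re}\,(1+\mathrm i\,s\tan\omega)^m.
\]
In particular, $\E g_k=\psi(0)$ for $k\ge1$. Fix $s=\sqrt{\alpha/2}$ and put
$y=s\tan\omega$. Then $my\le1$, $y^2\ge\alpha/(2m)$ and
$\cos^m(\omega)\ge(1-\frac1{2m})^m\ge\frac12$. In the alternating sum below,
each term is at most half of the preceding one in absolute value, so
\begin{equation}
\label{eq:gap}
\psi(0)-\psi(s)
=\cos^m(\omega)\bigg[\binom m2y^2-\binom m4y^4+\cdots\bigg]
\ge\frac14\binom m2y^2\ge\frac{\alpha m}{32}.
\end{equation}

Choose $s_N\to s$ such that $s_N$ is a possible average of $N$ signs. For
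independent signs with mean $s_N$, it is the most likely of the $N+1$ possible
averages. By a change of measure, $N$ symmetric signs have average $s_N$ with
probability at least $e^{-ND}/(N+1)$, where
\[
D=\tfrac{1+s_N}2\log(1+s_N)+\tfrac{1-s_N}2\log(1-s_N)\le s_N^2.
\]
The coordinates $k=1,\ldots,2^V$ are independent, and
\[
\frac{2^Ve^{-Ns_N^2}}{N+1}
=\exp\big(\alpha N(\log2-\tfrac12)+o(N)\big)\to\infty.
\]
So, with probability tending to one, some $k\ge1$ satisfies
$\frac1N\sum_{i=1}^NX_i(k)=s_N$.

For this $k$, the mean of $g_k$ over $m$ draws from the sample with replacement
is $\psi(s_N)$. The draws repeat an index with probability at most
$\binom m2/N$, and conditionally on no repetition the mean is $U_{N,m}(g_k)$.
Hence $|U_{N,m}(g_k)-\psi(s_N)|\le m^2/N$, and \eqref{eq:gap} gives
\[
\E g_k-U_{N,m}(g_k)\ge\frac{\alpha m}{32}-o(1).
\]
Finally, $U_{N,m}(g_0)-\E g_0\to0$ in probability, since its variance is at most
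$m/N$. It follows that $\max_k|U_{N,m}(h_k)-\E h_k|\ge\alpha m/64-o_P(1)$. As
$V/N\le\alpha$, the theorem follows. \qed

\begin{thebibliography}{99}

\bibitem[Arcones(1995)]{arcones1995}
Arcones, M.~A. (1995).
A Bernstein-type inequality for U-statistics and U-processes.
\emph{Statistics \& Probability Letters}, 22:239--247.

\bibitem[Arcones and Gin\'e(1993)]{arconesgine1993}
Arcones, M.~A. and Gin\'e, E. (1993).
Limit theorems for U-processes.
\emph{Annals of Probability}, 21:1494--1542.

\bibitem[Bonami(1970)]{bonami1970}
Bonami, A. (1970).
\'Etude des coefficients de Fourier des fonctions de $L^p(G)$.
\emph{Annales de l'Institut Fourier}, 20(2):335--402.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press.

\bibitem[Bousquet(2002)]{bousquet2002}
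Bousquet, O. (2002).
A Bennett concentration inequality and its application to suprema of empirical
processes. \emph{Comptes Rendus Math\'ematique}, 334:495--500.

\bibitem[Heilig and Nolan(2001)]{heilig2001}
Heilig, C. and Nolan, D. (2001).
Limit theorems for the infinite-degree U-process.
\emph{Statistica Sinica}, 11:289--302.

\bibitem[Hoeffding(1948)]{hoeffding1948}
Hoeffding, W. (1948).
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19:293--325.

\bibitem[Lachi\`eze-Rey and Peccati(2017)]{lachiezerey2017}
Lachi\`eze-Rey, R. and Peccati, G. (2017).
New Berry--Esseen bounds for functionals of binomial point processes.
\emph{Annals of Applied Probability}, 27:1992--2031.

\bibitem[Maurer(2019)]{maurer2019}
Maurer, A. (2019).
A Bernstein-type inequality for functions of bounded interaction.
\emph{Bernoulli}, 25:1451--1471.

\bibitem[Minsker(2023)]{minsker2023}
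Minsker, S. (2023).
U-statistics of growing order and sub-Gaussian mean estimators with sharp
constants. arXiv:2202.11842.

\bibitem[Minsker and Yao(2026)]{minskeryao2026}
Minsker, S. and Yao, S. (2026).
Deviation inequalities for U-processes of growing order, with applications to
half-space depth. arXiv:2608.12056.

\bibitem[Nolan and Pollard(1987)]{nolan1987}
Nolan, D. and Pollard, D. (1987).
U-processes: rates of convergence.
\emph{Annals of Statistics}, 15:780--799.

\bibitem[O'Donnell(2014)]{odonnell2014}
O'Donnell, R. (2014).
\emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Ritzwoller and Syrgkanis(2026)]{ritzwoller2026}
Ritzwoller, D.~M. and Syrgkanis, V. (2026).
Order-explicit linearization of high-dimensional U-statistics.
arXiv:2405.07860, version of July 2026.

\bibitem[Sherman(1994)]{sherman1994}
Sherman, R.~P. (1994).
Maximal inequalities for degenerate U-processes with applications to
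optimization estimators. \emph{Annals of Statistics}, 22:439--459.

\bibitem[Song et~al.(2019)]{song2019}
Song, Y., Chen, X., and Kato, K. (2019).
Approximating high-dimensional infinite-order U-statistics: statistical and
computational guarantees.
\emph{Electronic Journal of Statistics}, 13:4794--4848.

\end{thebibliography}

\end{document}
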